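\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{a4wide}

\newcommand{\lm}{\underline{\lambda}}
\newcommand{\lp}{\bar{\lambda}}
\newcommand{\nopt}{\nu_{\rm opt}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Arg}{\operatorname{Arg}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Accelerating symmetric linear maps takes one full memory slot,\\ down to its last register}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sarlette proved that one memory slot, that is $N$ extra numbers in dimension $N$, optimally accelerates a symmetric linear iteration when only bounds on its eigenvalues are known. We sharpen this to an exact threshold, counting memory in scalar registers and allowing arbitrary matrix gains, constant or periodic. The optimal rate is reached if and only if there are at least $N$ registers. With constant gains the transition is abrupt: for condition number $\kappa$, the best spectral gap is of order $1/\sqrt{\kappa}$ with $N$ registers, and below $8/\kappa$ with $N-1$ registers, in every dimension. With gains of period $p$ and any fixed fraction of a slot missing, it is of order $\min(p/\kappa,1/\sqrt\kappa)$, the same as without memory.
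\end{abstract}

\section{Main result \& related work}

\subsection{Motivating question: sharing the memory}

Let $A$ be a symmetric $N\times N$ matrix with eigenvalues in $[\lm,\lp]$, where $0<\lm<\lp$. Put
$$\kappa=\frac{\lp}{\lm}\,,\qquad \mu=\frac{\kappa-1}{\kappa+1}\,,\qquad \nu_*=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,,\qquad \alpha_*=\frac{4}{(\sqrt{\lp}+\sqrt{\lm})^2}\,.$$
For the best $\alpha$, the iteration $x(t+1)=x(t)+\alpha(b-Ax(t))$ converges to $A^{-1}b$ with worst-case rate $\mu$. Consensus is the case where $b=0$ and $A$ is a graph Laplacian acting on vectors of zero mean. The heavy-ball iteration \cite{Polyak,MGS}
\begin{equation}\label{eq:hb}
x(t+1)=x(t)+\alpha_*(b-Ax(t))+\nu_*^2\,(x(t)-x(t-1))
\end{equation}
improves the rate to $\nu_*$. Sarlette \cite[Thm.~3]{Sar} showed that adding $x(t-2),x(t-3),\dots$ with scalar gains brings no further improvement.

In that theorem memory comes in slots of $N$ numbers. A designer could also store fewer numbers, for instance $N/2$ or $N-1$ linear combinations of the past, and use matrix gains to share them among all components. This leads to the question:\newline
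\textbf{\emph{How much of the memory slot is really needed?}}\newline
We show that \textbf{\emph{all of it}} is needed. With constant gains, removing a single number from the slot already destroys the square-root acceleration.

\subsection{Formal result}

A \emph{scheme with $m$ registers and period $p$} is an iteration on $x\in\mathbb R^N$, $\xi\in\mathbb R^m$ of the form
\begin{equation}\label{eq:scheme}
\begin{aligned}
x(t+1)&=x(t)+G_t\,(b-Ax(t))+C_t\,\xi(t)\,,\\
\xi(t+1)&=D_t\,\xi(t)+B_t\,(b-Ax(t))\,.
\end{aligned}
\end{equation}
The gains $G_t,B_t,C_t,D_t$ are arbitrary real matrices, $p$-periodic in $t$. The schemes of \cite{Sar} with $M-1$ slots have $p=1$ and $m=(M-1)N$, with $\xi(t)$ listing the differences $x(t-j)-x(t)$. Over one period, the error $(x-A^{-1}b,\xi)$ is multiplied by
$$\Phi(A)=\Phi_{p-1}(A)\cdots\Phi_0(A)\,,\qquad \Phi_t(A)=\begin{pmatrix}I-G_tA&C_t\\-B_tA&D_t\end{pmatrix}.$$
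For $p=1$ we drop the index $t$ and define the transfer matrix $K(z)=G+C(zI-D)^{-1}B$. Then
\begin{equation}\label{eq:char}
\det(zI-\Phi(A))=\det(zI-D)\,\det\big((z-1)I+K(z)A\big)\,.
\end{equation}
We write $\rho$ for the spectral radius and $\|\cdot\|$ for the Euclidean and operator norms.\vspace{2mm}

\noindent\textbf{Assumption 1:} \emph{The gains are chosen knowing only that $A$ lies in the set $\mathcal A$ of real symmetric $N\times N$ matrices with eigenvalues in $[\lm,\lp]$.}\vspace{2mm}

\noindent\textbf{Definition 2:} \emph{The convergence speed guarantee of a scheme, and its restriction to multiples of the identity, are
$$\nu=\max_{A\in\mathcal A}\rho(\Phi(A))^{1/p}\,,\qquad \nu^\circ=\max_{\lambda\in[\lm,\lp]}\rho(\Phi(\lambda I))^{1/p}\le\nu\,.$$
Their infima over all schemes with $m$ registers and period $p$ are $\nopt(N,m,p)$ and $\nopt^\circ(N,m,p)$. The spectral gap is $1-\nu$.}\vspace{2mm}

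For the schemes of \cite{Sar}, both $\nu$ and $\nu^\circ$ equal the guarantee defined there.\vspace{2mm}

\noindent\textbf{Theorem 3:} \emph{Let $N\ge1$, $m\ge0$ and $p\ge1$.}

\noindent\textbf{(a)} \emph{We have $\nopt(N,m,p)\ge\nu_*$, with equality if and only if $m\ge N$. For $p=1$, every scheme with $\nu=\nu_*$ has the transfer matrix of \eqref{eq:hb}, namely $K(z)=\frac{\alpha_*z}{z-\nu_*^2}\,I$.}

\noindent\textbf{(b)} \emph{If $0<m<N$, then
$$\frac{\mu}{\sqrt{4-3\mu^2}}\;\le\;\nopt(N,m,1)\;<\;\mu\;=\;\nopt(N,0,1)\,.$$
In particular $1-\nopt(N,m,1)\le 4(1-\mu)<8/\kappa$.}

\noindent\textbf{(c)} \emph{If $m<N$, put $q=\frac{N+m}{N-m}$ and $\sigma=\min\big(\frac p\kappa,\frac1{\sqrt\kappa}\big)$. Then
$$\tfrac12\,\sigma\;\le\;1-\nopt(N,m,p)\;\le\;1300\,q^2\,\sigma\,.$$
The first sentence of (a), and all of (c), also hold for $\nopt^\circ$.}\vspace{2mm}

Part (a) contains the theorem of \cite{Sar}. By part (b), the first $N-1$ registers together multiply the gap by at most $4$, and the last one multiplies it by a factor of order $\sqrt\kappa$. Section \ref{sec:example} shows that for $\nopt^\circ$ and $p=1$ the factor $q^2$ in (c) has the right order.

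The bounds on $\nopt^\circ$ apply to consensus among $N+1$ agents. Projecting $x$ on the vectors of zero mean gives a scheme \eqref{eq:scheme} in dimension $N$, and $A=\lambda I$ is then the complete graph with weights $\lambda/(N+1)$. The lower bound in (b) uses symmetric matrices that need not be Laplacians.\vspace{2mm}

\noindent\textbf{Remark 4:} \emph{The lower bounds on $\nu$ for $p=1$ extend to smooth nonlinear methods. Consider $s(t+1)=F(s(t),b-Ah(s(t)))$ with $s\in\mathbb R^{N+m}$. Assume that each $x$ has a rest state $e(x)$, so that $h(e(x))=x$ and $F(e(x),0)=e(x)$, and that $F,h,e$ are $C^1$. Take $b=0$ and linearize at $e(0)$. Then $h'e'=I$ and $F_se'=e'$, so the linearization has the form \eqref{eq:scheme} in the coordinates $x=h's$ and $\xi=s-e'x\in\ker h'$. Any local estimate $\|s(t)-e(0)\|\le{\rm const}\cdot\nu^t\|s(0)-e(0)\|$ passes to the linearization. Such a method therefore needs $2N$ state variables to reach a gap of $8/\kappa$.}

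\subsection{Related acceleration approaches}

\paragraph{Accelerated consensus} Yi, Chai and Zhang \cite{YCZ} obtain the worst-case optimality of one slot by a gain margin argument. They also show that on a known graph a second slot is useless, while a third one can help. As in \cite{Sar}, all agents have the same memory and the same gains.

\paragraph{Robust control} Ugrinovskii, Petersen and Shames \cite{UPS} extend the bound $\nu\ge\nu_*$ to general fixed-parameter first-order methods. Wu, Chen, Jovanovi\'c and Georgiou \cite{WCJG} develop the link with gain margin optimization and also treat periodic schemes. We therefore do not claim the inequality $\nu\ge\nu_*$ as new. These results limit what more memory can achieve. Our contribution concerns the range $0<m<N$, which to our knowledge has not been analyzed.

\paragraph{Optimization techniques} The oracle lower bounds of \cite{NY} hold for unlimited memory, so they cannot distinguish $m=N-1$ from $m=N$. The closest memory-dependent bound is that of Arjevani, Shalev-Shwartz and Shamir \cite{ASS}, who count stored iterates and evaluate the characteristic polynomial at $z=1$. Their argument adapts to \eqref{eq:scheme} with $p=1$. Since $\det(I-\Phi(\lambda I))$ is proportional to $\lambda^N$, a convergent scheme satisfies $\kappa^N\le(\frac{1+\nu}{1-\nu})^{N+m}$. This excludes $\nu=\nu_*$ when $m<N$, but it leaves room for a gap of order $\kappa^{-N/(N+m)}$, which is nearly $\kappa^{-1/2}$ for $m=N-1$ and large $N$. Theorem 3(b) shows that none of these intermediate exponents occurs.

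\paragraph{Time-varying gains} Cyclic Chebyshev step sizes \cite{Young} accelerate without any register, and they give the left inequality in (c). The difficulty of comparing this resource with memory is pointed out in \cite{Sar}. Part (c) gives one comparison: if a fixed fraction of the slot is missing, a period of order $\sqrt\kappa$ is necessary and sufficient for a gap of order $1/\sqrt\kappa$.\\

Section \ref{sec:first} proves part (a), and Section \ref{sec:second} proves parts (b) and (c).

\section{Proof, first part: the threshold $m=N$}\label{sec:first}

Throughout we use
$$n=N+m\,,\qquad c=\frac{\lp+\lm}2\,,\qquad d=\frac{\lp-\lm}2\,,\qquad \lambda(y)=c-\frac d2\Big(y+\frac1y\Big)\,.$$
Thus $\mu=d/c$ and $\lambda(\nu_*)=0$. Let $P(z,\lambda)=\det(zI-\Phi(\lambda I))$. The matrix $\Phi(\lambda I)$ is a real polynomial of degree at most $p$ in $\lambda$, and the first $N$ columns of $\Phi(0)$ are those of the identity.

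\subsection{A maximum principle}

The next lemma combines Vesentini's maximum principle for the spectral radius \cite{Ves} with the classical proof of Bernstein's inequality for polynomials off an interval.\vspace{2mm}

\noindent\textbf{Lemma 5:} \textbf{(a)} \emph{Let $Y$ be a square matrix function, holomorphic near a closed disc. If $\rho(Y)\le\rho_0$ on the boundary, then $\rho(Y)\le\rho_0$ on the disc.}

\noindent\textbf{(b)} \emph{Let $X(\theta)=\sum_{j=0}^pX_j\theta^j$ satisfy $\rho(X(\theta))\le\rho_0$ for $\theta\in[-1,1]$. Then $\rho(X_p)\le2^p\rho_0$, and $\rho\big(X(\frac{y+1/y}2)\big)\le\rho_0|y|^{-p}$ for $0<|y|\le1$.}\vspace{2mm}

\noindent\underline{Proof:} \textbf{(a)} If $Y$ has size $l$, then $|\tr Y^k|\le l\rho_0^k$ on the boundary, hence on the disc. The series $\sum_{k\ge0}w^k\tr Y^k$ is the sum of $(1-w\zeta)^{-1}$ over the eigenvalues $\zeta$ of $Y$, so its radius of convergence is $1/\rho(Y)$. Hence $\rho(Y)\le\rho_0$.

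\textbf{(b)} Apply (a) on the unit disc to the polynomial $Y(y)=y^pX(\frac{y+1/y}2)$, and note that $Y(0)=2^{-p}X_p$.\hfill$\square$\vspace{2mm}

Because the eigenvectors of $A$ are unknown, eigenvalue bounds can be turned into norm bounds. The following standard fact does this.\vspace{2mm}

\noindent\textbf{Property 6:} \emph{For each real square matrix $X$ there is a symmetric orthogonal $\Delta$ such that $\|X\|$ is an eigenvalue of $X\Delta$ and of $\Delta X$.}\vspace{2mm}

\noindent\underline{Proof:} Take real unit vectors with $Xv=\|X\|u$. Let $\Delta$ be the reflection exchanging $u$ and $v$, or the identity if $u=v$. Then $X\Delta u=\|X\|u$ and $\Delta Xv=\|X\|v$.\hfill$\square$

\subsection{The optimal rate needs $N$ registers}

\noindent\textbf{Proposition 7:} \emph{We have $\nopt^\circ(N,m,p)\ge\nu_*$, and equality implies $m\ge N$.}\vspace{2mm}

\noindent\underline{Proof:} Lemma 5(b) gives, for every scheme,
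\begin{equation}\label{eq:BW}
\rho\big(\Phi(\lambda(y)I)\big)\le(\nu^\circ/|y|)^p\qquad\text{for }0<|y|\le1\,.
\end{equation}
At $y=\nu_*$ the left side is at least $1$. Hence $\nu^\circ\ge\nu_*$.

Now take a sequence of schemes with $\nu^\circ\to\nu_*$. Their polynomials $P$ are monic of degree $n$ in $z$. The coefficients are polynomials in $\lambda$ of degree at most $pn$, uniformly bounded on $[\lm,\lp]$. So a subsequence converges, and we call the limit $P$ again. Define
$$Q(\zeta,y)=(y/\nu_*)^{pn}\,P\big(\zeta\,(\nu_*/y)^p,\lambda(y)\big)\,.$$
This is monic in $\zeta$, with coefficients holomorphic for $y\neq0$. By \eqref{eq:BW} its roots lie in the closed unit disc when $0<|y|<1$. At $y=\nu_*$ it has the root $\zeta=1$ with multiplicity at least $N$.

For real $\zeta>1$, the function $Q(\zeta,\cdot)$ has no zero in $0<|y|<1$. Its limit $Q(1,\cdot)$ vanishes at $\nu_*$, so by Hurwitz's theorem it vanishes identically. We divide by $\zeta-1$ and repeat the argument, $N$ times in all. Thus for every $y\ne0$, the number $(\nu_*/y)^p$ is a root of $P(\cdot,\lambda(y))$ of multiplicity at least $N$. Since $\lambda(\nu_*)=\lambda(1/\nu_*)=0$, the polynomial $P(\cdot,0)$ has the two distinct roots $1$ and $\nu_*^{2p}$, each at least $N$ times. Hence $n\ge2N$.\hfill$\square$\vspace{2mm}

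Conversely, \eqref{eq:hb} is a scheme with $m=N$, $G=B=\alpha_*I$ and $C=D=\nu_*^2I$. Its characteristic polynomial for an eigenvalue $\lambda$ of $A$ is $z^2-2\nu_*\frac{c-\lambda}{d}z+\nu_*^2$, whose roots have modulus $\nu_*$. A constant scheme has every period, and extra registers can be given zero gains. This proves the first sentence of Theorem 3(a), for both $\nopt$ and $\nopt^\circ$.

\subsection{Uniqueness of the optimal transfer matrix}

Let $p=1$ and $\nu=\nu_*$. Define
$$T(z)=d\,\begin{pmatrix}I&0\end{pmatrix}\big(zI-\Phi(cI)\big)^{-1}\begin{pmatrix}G\\B\end{pmatrix}=d\,\big((z-1)I+cK(z)\big)^{-1}K(z)\,.$$
This function is holomorphic for $|z|>\nu_*$ and vanishes at infinity. The first block column of $I-\Phi(cI)$ is $c\binom GB$, so $T(1)=\mu I$. For symmetric orthogonal $\Delta$ and $\theta\in[-1,1]$ we have $cI-\theta d\Delta\in\mathcal A$ and
$$\det\big(zI-\Phi(cI-\theta d\Delta)\big)=\det\big(zI-\Phi(cI)\big)\,\det\big(I-\theta\,T(z)\Delta\big)\,.$$
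Hence for $|z|>\nu_*$ the eigenvalues of $T(z)\Delta$ lie in $\Omega=\mathbb C\setminus\{x\in\mathbb R:|x|\ge1\}$.

The map $\chi(w)=2w/(1+w^2)$ is a conformal bijection from the unit disc onto $\Omega$. By holomorphic functional calculus, $Y_\Delta(w)=w^{-1}\chi^{-1}\big(T(\nu_*/w)\Delta\big)$ is holomorphic in the unit disc, including at $0$. It satisfies $\rho(Y_\Delta(w))<1/|w|$. Lemma 5(a), on discs of radius tending to $1$, gives $\rho(Y_\Delta)\le1$.

Since $\chi(\nu_*)=\mu$, we have $\tr Y_I(\nu_*)=N$. The maximum principle forces $\tr Y_I\equiv N$, so all eigenvalues of $T(\nu_*/w)$ equal $\chi(w)$. For $w\in(0,1)$, Property 6 and $\rho(Y_\Delta(w))\le1$ also give $\|T(\nu_*/w)\|\le\chi(w)$. A real matrix with norm at most $\chi(w)$ and trace $N\chi(w)$ equals $\chi(w)I$. So all optimal schemes have the same $T$, and hence the same $K=(z-1)T(dI-cT)^{-1}$. Since \eqref{eq:hb} is one of them, Theorem 3(a) is proved.\hfill$\square$

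\section{Proof, second part: below the threshold}\label{sec:second}

\subsection{Constant gains: two norm bounds}

Let $p=1$ and assume $\nu<1$, since otherwise the lower bound in (b) is clear. We factor
$$I-\Phi(A)=W\begin{pmatrix}A&0\\0&I\end{pmatrix},\qquad W=\begin{pmatrix}G&-C\\B&I-D\end{pmatrix}.$$
As $\nu<1$, the matrix $W$ is invertible. Write $(H\;\;H')$ for the first $N$ rows of $W^{-1}$, with $H$ square. The key observation is that $\Phi(A)$ is affine in $A$, while $(I-\Phi(A))^{-1}$ is affine in $A^{-1}$. Lemma 5 can therefore be used twice.\vspace{2mm}

\noindent\textbf{Proposition 8:} \emph{For any number of registers,}
$$\|G\|\le\frac{2\nu}{d}\,,\qquad \|H\|\le\frac{2\nu}{1-\nu^2}\cdot\frac{\lm\lp}{d}\,.$$

\noindent\underline{Proof:} Let $\Delta$ be symmetric orthogonal. For $\theta\in[-1,1]$, the matrix $\Phi(cI-\theta d\Delta)$ has spectral radius at most $\nu$. It is affine in $\theta$, with leading coefficient
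$$d\begin{pmatrix}G\Delta&0\\B\Delta&0\end{pmatrix}.$$
Lemma 5(b) gives $d\,\rho(G\Delta)\le2\nu$, and Property 6 gives the first bound.

The map $z\mapsto\frac{\nu^2-z}{1-z}=1-\frac{1-\nu^2}{1-z}$ sends the disc $|z|\le\nu$ onto itself. Therefore
$$\Psi(A)=I-(1-\nu^2)\big(I-\Phi(A)\big)^{-1}=I-(1-\nu^2)\begin{pmatrix}A^{-1}&0\\0&I\end{pmatrix}W^{-1}$$
has spectral radius at most $\nu$ for all $A\in\mathcal A$. Choose $A$ by $A^{-1}=(cI-\theta d\Delta)/(\lm\lp)$. For $\theta\in[-1,1]$ this matrix has eigenvalues in $[1/\lp,1/\lm]$, so $A\in\mathcal A$. Now $\Psi(A)$ is affine in $\theta$, with leading coefficient
$$\frac{(1-\nu^2)\,d}{\lm\lp}\begin{pmatrix}\Delta H&\Delta H'\\0&0\end{pmatrix}.$$
Lemma 5(b) and Property 6 give the second bound.\hfill$\square$\vspace{2mm}

\noindent\underline{Proof of the lower bound in Theorem 3(b):} The matrix $B$ has $m<N$ rows, so $Bv=0$ for some $v\neq0$. From $W^{-1}W=I$ we get $HG+H'B=I$, hence $HGv=v$. Using Proposition 8 and $\lm\lp=c^2-d^2$,
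$$1\le\|H\|\,\|G\|\le\frac{4\nu^2}{1-\nu^2}\cdot\frac{1-\mu^2}{\mu^2}\,.$$
This rearranges to $\nu\ge\mu/\sqrt{4-3\mu^2}$. As a function of $\mu\in[0,1]$, the right side equals $1$ at $\mu=1$ and has derivative $4(4-3\mu^2)^{-3/2}\le4$. Hence $1-\nu\le4(1-\mu)=8/(\kappa+1)$.\hfill$\square$

\subsection{One register is better than none}

For $m=0$ and $p=1$, the mean eigenvalue of $\Phi(\lambda I)$ is $1-\alpha\lambda$ with $\alpha=\tr G/N$. So matrix gains cannot beat scalar ones, and $\nopt(N,0,1)=\mu$.

To finish part (b), we spread the effect of one register over all components by a skew-symmetric coupling. Such couplings are a known way to speed up diffusions \cite{HHS}. Rescale $A$ so that $[\lm,\lp]=[1-\mu,1+\mu]$. For $0<\eta\le\frac12$, let $J$ have entries $J_{k,k+1}=-J_{k+1,k}=\eta^k$ for $1\le k<N$, and zeros elsewhere. Let $e_1$ be the first basis vector and $\beta=\mu^2/4$.\vspace{2mm}

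\noindent\textbf{Proposition 9:} \emph{For small enough $\eta$, the scheme with $m=1$, $G=I+J$, $B=e_1^T$, $C=\beta e_1$ and $D=0$ has $\nu<\mu$.}\vspace{2mm}

\noindent\underline{Proof:} Since $\mathcal A$ is compact, it suffices to exclude an eigenvalue $z$ of $\Phi(A)$ with $|z|\ge\mu$. Its eigenvector $(x,\xi)$ would have $x\ne0$. Normalize $u=Ax\in\mathbb C^N$ to unit length. Eliminating $\xi$ gives
\begin{equation}\label{eq:eig}
(1-z)A^{-1}u=u+Ju+\frac\beta z\,u_1e_1\,.
\end{equation}
Define real numbers $\lambda,\tau,h$ by $1/\lambda=u^*A^{-1}u$, $\;i\tau=u^*Ju$ and $h=\lambda\beta|u_1|^2/|z|^2$. Then $|1-\lambda|\le\mu$, $\;|\tau|\le2\eta\le1$ and $0\le h\le\frac12$. Multiplying \eqref{eq:eig} by $\lambda u^*$ gives $1-z=\lambda+i\lambda\tau+h\bar z$, that is
$$(1+h)\re z=1-\lambda\,,\qquad(1-h)\im z=-\lambda\tau\,.$$
Hence $|\re z|\le\mu$ and $|\im z|\le4|\tau|$. Together with $|z|\ge\mu$, this yields
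$$\frac{(\mu-|1-\lambda|)+\mu h}{1+h}=\mu-|\re z|\le\frac{16\tau^2}{\mu}\,.$$

In what follows, implied constants depend only on $\mu$. The last inequality gives $h=O(\tau^2)$, so $u_1=O(|\tau|)$. It also gives $\lambda=\lambda_0+O(\tau^2)$ for an endpoint $\lambda_0\in\{\lm,\lp\}$, so $1-z=\lambda_0+O(|\tau|)$. The matrix $E=A^{-1}-\lambda_0^{-1}I$ is semidefinite, so $\|Eu\|^2\le\|E\|\,|u^*Eu|=O(\tau^2)$. Inserting these estimates in \eqref{eq:eig}, we find a constant $\Gamma=\Gamma(\mu)$ with
$$|u_1|\le\Gamma|\tau|\,,\qquad\|Ju\|\le\Gamma|\tau|\,.$$

Put $w_0=0$ and $w_k=\eta^{k-1}|u_k|$. For $1\le k<N$, component $k$ of $Ju$ gives $w_{k+1}\le\Gamma|\tau|+\eta\,w_{k-1}$. By induction $w_k\le2\Gamma|\tau|$ for all $k$. Therefore
$$|\tau|\le2\sum_{k<N}\eta^k|u_k|\,|u_{k+1}|\le2\eta\sum_{k<N}w_k\le4N\Gamma\eta\,|\tau|\,.$$
For $\eta<1/(4N\Gamma)$ this forces $\tau=0$. Then all $w_k$ vanish, which contradicts $\|u\|=1$.\hfill$\square$

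\subsection{Periodic gains: counting the phase}

For $p\ge2$ the matrix $(I-\Phi(A))^{-1}$ is no longer affine in $A^{-1}$. We instead follow the argument of $P$ along a line $z=1+i\omega\lambda$. Fast convergence makes it grow by almost $n\pi/2$, whereas $m$ registers allow little more than $m\pi$.\vspace{2mm}

\noindent\textbf{Proposition 10:} \emph{If $m<N$ and $\kappa>16p^2$, every scheme satisfies $1-(\nu^\circ)^p\le650\,q^2p^2/\kappa$.}\vspace{2mm}

\noindent\underline{Proof:} Rescale so that $\lp=1$ and $\lm=1/\kappa$. Assume $\varepsilon:=1-(\nu^\circ)^p>0$, and set
$$R=\frac1{16p^2}>\lm\,,\qquad\phi=\frac1{10q}\,,\qquad\omega=\frac4{R\sin\phi}\,.$$
Let $z_1(\lambda),\dots,z_n(\lambda)$ be the eigenvalues of $\Phi(\lambda I)$. We study the polynomial
$$f(\lambda)=P(1+i\omega\lambda,\lambda)=\prod_{j=1}^n\big(1+i\omega\lambda-z_j(\lambda)\big)\,.$$
Below, $\Arg$ and $\Log$ are principal values. Symmetric sums over the $z_j$ are continuous in $\lambda$, so their ordering plays no role.

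(i) \emph{The eigenvalues are bounded for $|\lambda|\le R$.} Write $\lambda=\lambda(y)$ with $|y|=e^{-g}\le1$. Then
$$1+\frac{g^2}2\le\cosh g=\frac{|\lambda-\lm|+|\lambda-1|}{1-\lm}\le\frac{1+3R}{1-R}\le1+5R\,.$$
So $pg<1$, and \eqref{eq:BW} gives $|z_j(\lambda)|\le3$. Hence $|1-z_j(\lambda)|\le4$.

(ii) \emph{Factorization of $f$.} By (i), any zero of $f$ in $|\lambda|\le R$ satisfies $|\lambda|\le4/\omega=R\sin\phi$. On the circle $|\lambda|=R$ we have
$$f(\lambda)=(i\omega\lambda)^n\prod_{j=1}^n(1+u_j)\,,\qquad u_j=\frac{1-z_j(\lambda)}{i\omega\lambda}\,,\qquad|u_j|\le\sin\phi\,.$$
The product has the continuous logarithm $\sum_j\Log(1+u_j)$ on this circle. By the argument principle, $f$ has exactly $n$ zeros in the disc. At least $N$ of them are at the origin, because the first $N$ columns of $(1+i\omega\lambda)I-\Phi(\lambda I)$ vanish there. Calling the remaining zeros $\lambda_1,\dots,\lambda_m$, we get
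\begin{equation}\label{eq:fact}
f(\lambda)=(i\omega)^n\,\lambda^N\,e^{h(\lambda)}\prod_{l=1}^m(\lambda-\lambda_l)
\end{equation}
with $h$ holomorphic near the closed disc. After adding a multiple of $2\pi i$ to $h$, we have on the circle
$$h(\lambda)=\sum_j\Log(1+u_j)-\sum_l\Log(1-\lambda_l/\lambda)\,.$$
Thus $|\im h|\le(n+m)\phi\le2n\phi$ on the circle, and hence on the disc.

(iii) \emph{The phase along $[\lm,R]$.} On this segment every factor $1+i\omega\lambda-z_j(\lambda)$ has real part at least $\varepsilon$. So $f$ has no zero there, and
$$\Theta(\lambda)=\sum_j\Arg\big(1+i\omega\lambda-z_j(\lambda)\big)$$
is a continuous argument of $f$. The argument of each $\lambda-\lambda_l$ changes by less than $\pi$ along a segment that avoids $\lambda_l$. By \eqref{eq:fact},
\begin{equation}\label{eq:up}
\Theta(R)-\Theta(\lm)\le m\pi+4n\phi\,.
\end{equation}
At the right end, $|u_j|\le\sin\phi$ gives $\Theta(R)\ge n(\frac\pi2-\phi)$. At the left end, the numbers $z_j(\lm)$ are real or come in conjugate pairs, so $\sum_j\Arg(1-z_j(\lm))=0$. Moreover $\tau\mapsto\Arg(1+i\tau-z_j(\lm))$ has derivative at most $1/\varepsilon$. Hence $\Theta(\lm)\le n\omega\lm/\varepsilon$. Inserting both estimates in \eqref{eq:up} and dividing by $n$,
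$$\frac{\pi}{2q}=\frac\pi2-\frac{m\pi}n\le5\phi+\frac{\omega}{\kappa\varepsilon}=\frac1{2q}+\frac\omega{\kappa\varepsilon}\,.$$
It follows that $\varepsilon\le q\omega/\kappa=64\,qp^2/(\kappa\sin\phi)$. Since $\sin\phi\ge0.99\,\phi$, this is at most $650\,q^2p^2/\kappa$.\hfill$\square$\vspace{2mm}

\noindent\underline{Proof of Theorem 3(c):} Proposition 7 gives $1-\nu^\circ\le1-\nu_*\le2/\sqrt\kappa$ for every scheme. If $\kappa\le1300\,q^2p^2$, this is at most $73\,qp/\kappa$. Otherwise Proposition 10 applies and gives $\varepsilon=1-(\nu^\circ)^p\le\frac12$. When $\varepsilon>0$ we deduce
$$1-\nu^\circ\le-\frac1p\log(1-\varepsilon)\le\frac{2\varepsilon}p\le\frac{1300\,q^2p}\kappa\,.$$
In all cases $1-\nu\le1-\nu^\circ\le1300\,q^2\sigma$.

For the other inequality, follow \cite{Young}: use no register and take $G_t=I/\lambda_t$, where the $\lambda_t$ are the zeros of the Chebyshev polynomial of degree $p$ for $[\lm,\lp]$. Then $\nu^p=1/\cosh(p\ell)$ with $\ell=-\log\nu_*\ge2/\sqrt\kappa$. Since $\log\cosh x\ge\frac25\min(x^2,x)$ for $x\ge0$, we get $-\log\nu\ge\frac45\sigma$. As $\sigma\le1$, this gives $1-\nu\ge\sigma/2$.\hfill$\square$\vspace{2mm}

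This completes the proof of Theorem 3.

\section{Example}\label{sec:example}

Take the interval $[0.0122,0.9878]$ used in \cite{Sar}, for which $\mu=0.9756$ and $\nu_*\approx0.800$. Consider constant gains in dimension $N=10^6$. With $10^6$ registers the rate $\nu_*$ is reached. With $10^6-1$ registers, Theorem 3(b) gives $\nu>0.911$ for every choice of gains.

The situation changes if $A$ is known to be a multiple of the identity. Sharing the memory then pays off, by the factor $q^2$ that appears in Theorem 3(c).\vspace{2mm}

\noindent\textbf{Proposition 11:} \emph{For $m<N$ we have $\displaystyle\liminf_{\kappa\to\infty}\kappa\big(1-\nopt^\circ(N,m,1)\big)\ge q^2/16$.}\vspace{2mm}

\noindent\underline{Proof:} Let $\lp=1$, and first take $m=N-1$. The construction glues polynomials at widely separated scales, in the spirit of Viro's patchworking \cite{Viro}. Set $\psi=\frac{\pi}{2(N+1)}$ and, for $0\le j\le m$,
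$$k_j=\cot\psi\,\cot\big((j+1)\psi\big)\,,\qquad F_j(s,\lambda)=(s+\lambda)^j(s+k_0\lambda)^{m-j}(s+k_j\lambda)\,.$$
The $k_j$ decrease from $k_0=\cot^2\psi\ge(N+1)^2/4$ to $k_m=1$. For small $\eta>0$ define
$$S(s,\lambda)=\sum_{j=0}^m\eta^{(m-j)^2}s^jF_j(s,\lambda)\,.$$

(i) \emph{Realization.} We can write $S=\sum_{l=0}^Na_l(s)\,s^{N-l}\lambda^l$, where $\deg a_l\le m$ and $a_0(s)=\sum_j\eta^{(m-j)^2}s^j$ is monic. With $s=z-1$, let $-K(z)$ be the companion matrix of the polynomial $X^N+\sum_{l\ge1}(a_l/a_0)X^{N-l}$. Only one row of $K$ depends on $z$, and that row is proper with common denominator $a_0$. Its observer canonical form uses $m$ registers and has $\det(zI-D)=a_0(z-1)$. By \eqref{eq:char}, the resulting scheme has $P(z,\lambda)=S(z-1,\lambda)$.

(ii) \emph{Consecutive terms.} The addition formula for the cotangent gives $k_0(k_j-k_{j+1})=k_0+k_jk_{j+1}$. For real $\omega$, the real part of $F_{j+1}/F_j$ at $(i\omega,1)$ has the sign of
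$$(k_0+\omega^2)(k_jk_{j+1}+\omega^2)-\omega^2(k_0-1)(k_j-k_{j+1})=k_0k_jk_{j+1}+\omega^2(k_j-k_{j+1})+\omega^4>0\,.$$
The ratio depends only on $s/\lambda$, has no pole with $\re(s/\lambda)\ge0$, and tends to $1$ at infinity. By the minimum principle, $\re(F_{j+1}/F_j)>0$ whenever $\re s\ge0$, $\lambda\ge0$ and $(s,\lambda)\ne(0,0)$.

(iii) \emph{Stability.} We claim that for small $\eta$ there is no zero of $S$ with $s\ne0$, $|1+s|\ge1$ and $\lambda\in[0,1]$. Suppose there were such zeros along a sequence $\eta\to0$. Since $S$ is monic in $s$ and tends to $s^m(s+\lambda)^N$, they satisfy $s\to0$. They also satisfy $\re s\ge-|s|^2/2$. Along a subsequence,
$$\frac{s}{|s|}\to\hat s\,,\qquad\frac{(s,\lambda)}{|s|+\lambda}\to(s_0,\lambda_0)\ne(0,0)\,,\qquad\re\hat s\ge0\,,\quad\re s_0\ge0\,.$$
No $F_j$ vanishes at $(s_0,\lambda_0)$. The weights $w_j=\eta^{(m-j)^2}|s|^j$ obey $w_jw_l\le\eta^2w_{j+1}w_{l-1}$ for $l\ge j+2$. So along a further subsequence the ratios $w_j/\max_lw_l$ converge, and the nonzero limits have either one index or two consecutive indices. Divide $S=0$ by $(|s|+\lambda)^N\max_lw_l$ and pass to the limit. A single nonzero term cannot vanish. Two terms can cancel only if $\hat s\,F_{j+1}/F_j$ is a negative real number at $(s_0,\lambda_0)$, which (ii) excludes. The claim follows, and we fix such an $\eta$.

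(iv) \emph{The gap.} Since $S(0,\lambda)=\eta^{m^2}(k_0\lambda)^N$, step (iii) gives $\rho(\Phi(\lambda I))<1$ for all $\lambda\in(0,1]$. As $\lambda\to0$, exactly $m$ roots of $S$ tend to the roots of $a_0$, and these satisfy $|1+s|<1$ by (iii). The other $N$ roots are $s=-k_0\lambda+o(\lambda)$, because $\lambda^{-N}S(\lambda X,\lambda)\to\eta^{m^2}(X+k_0)^N$. Hence $\rho(\Phi(\lambda I))=1-k_0\lambda+o(\lambda)$. For this fixed scheme, $\kappa(1-\nu^\circ)\to k_0$ as $\kappa\to\infty$.

For general $m<N$, split the coordinates into $N-m$ blocks of size at least $\lfloor N/(N-m)\rfloor$. On a block of size $L$, use the above scheme with $L-1$ registers. This takes $m$ registers in total, and the blocks do not interact when $A=\lambda I$. Each block has $L+1>N/(N-m)\ge q/2$, hence $k_0\ge q^2/16$.\hfill$\square$\vspace{2mm}

For $N=4$ and $m=3$ this construction gives $\kappa(1-\nu^\circ)\to\cot^2(\pi/10)>9$. So the bound $8/\kappa$ of Theorem 3(b) cannot be obtained by testing multiples of the identity alone.

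\section{Conclusion}

One memory slot is both sufficient and necessary for the optimal acceleration of a symmetric linear map with known eigenvalue bounds. This remains true when the registers are shared through arbitrary matrix gains and when these gains vary periodically. With constant gains, any smaller memory improves the spectral gap by a factor of at most $4$, although one register already gives a strict improvement.

Propositions 7 and 10 use only the size of the real matrix polynomial $\Phi(\lambda I)$, its degree, and its first $N$ columns at $\lambda=0$. They therefore also cover restarted methods with unlimited temporary storage inside a period, where $m$ counts only the registers passed from one period to the next.

Two questions remain open. For $0<m<N$ we have located the optimal gap with constant gains within a factor $4$, but not exactly. For $p\ge2$ we do not know whether the factor $q^2$ in Theorem 3(c) can be removed when $A$ ranges over all of $\mathcal A$, as it can for $p=1$.

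\begin{thebibliography}{99}

\bibitem{Sar} A.~Sarlette, Adding a single state memory optimally accelerates symmetric linear maps, arXiv:1412.0402.

\bibitem{Polyak} B.~T.~Polyak, Some methods of speeding up the convergence of iteration methods, \emph{USSR Comput. Math. Math. Phys.} 4(5) (1964), 1--17.

\bibitem{MGS} S.~Muthukrishnan, B.~Ghosh and M.~H.~Schultz, First- and second-order diffusive methods for rapid, coarse, distributed load balancing, \emph{Theory Comput. Syst.} 31 (1998), 331--354.

\bibitem{YCZ} J.-W.~Yi, L.~Chai and J.~Zhang, Convergence rate of accelerated average consensus with local node memory: optimization and analytic solutions, arXiv:2110.09678.

\bibitem{UPS} V.~Ugrinovskii, I.~R.~Petersen and I.~Shames, A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions, arXiv:2305.06593.

\bibitem{WCJG} W.~Wu, J.~Chen, M.~R.~Jovanovi\'c and T.~T.~Georgiou, Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm, arXiv:2409.19882.

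\bibitem{NY} A.~S.~Nemirovsky and D.~B.~Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{ASS} Y.~Arjevani, S.~Shalev-Shwartz and O.~Shamir, On lower and upper bounds in smooth and strongly convex optimization, \emph{J. Mach. Learn. Res.} 17 (2016).

\bibitem{Young} D.~Young, On Richardson's method for solving linear systems with positive definite matrices, \emph{J. Math. and Phys.} 32 (1953), 243--255.

\bibitem{Ves} E.~Vesentini, On the subharmonicity of the spectral radius, \emph{Boll. Un. Mat. Ital.} (4) 1 (1968), 427--429.

\bibitem{HHS} C.-R.~Hwang, S.-Y.~Hwang-Ma and S.-J.~Sheu, Accelerating Gaussian diffusions, \emph{Ann. Appl. Probab.} 3 (1993), 897--913.

\bibitem{Viro} O.~Viro, Patchworking real algebraic varieties, arXiv:math/0611382.

\end{thebibliography}

\end{document}
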